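# Tight Coefficients and Exact Stability Conditions for Splittings with Minimal Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods are usually shown to converge by proving that their iteration operator is averaged. We prove a converse for consistent frugal splittings with minimal lifting, for sums of $n\ge2$ maximal monotone and $m\ge0$ cocoercive operators. Such a splitting has bounded iterates on every solvable problem if and only if it is nonexpansive in a norm independent of the problem. Otherwise it diverges exponentially on a linear problem in $\mathbb R^4$. For every such method with bounded iterates, we obtain the tight averagedness coefficient, the range of convergent relaxations up to its endpoint and, if the coefficient is below $1$, the exact asymptotic worst-case residual. Testing stability with complex scalars alone is exact if $n=2$ or $m\le1$. In general it can misjudge the required cocoercivity by a factor approaching $m$, and never by more. For reachable and observable splittings with more memory, we give a weaker converse concerning sensitivity to the starting point.

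## 1. Introduction

Consider the problem of finding $x$ in a real Hilbert space $\mathcal H$ with
$$0\in A_1x+\dots+A_nx+C_1x+\dots+C_mx,\tag{1}$$
where $n\ge2$, each $A_i$ is maximal monotone, and each $C_j$ is $\beta_j$-cocoercive. Many methods for (1) use each operator once per iteration and store only $n-1$ vectors. They include Douglas–Rachford splitting, Davis–Yin splitting [3], and the methods of [5–8]. Their parameter ranges and rates come from averagedness.

Huang, Ryu, and Yin [1] used the scaled relative graph (SRG) [2] to show that the averagedness coefficient of Davis–Yin splitting is tight. Their worst cases replace every operator by a complex number. Davis–Yin splitting stores one vector, so the iteration is then itself a complex number, and it diverges whenever it is expansive. With several stored vectors, a method might converge on every problem without being nonexpansive in any fixed norm. Complex numbers might also miss the worst case.

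For methods that store $n-1$ vectors, we show that the first possibility never occurs, and we determine how large the second effect can be. Section 2 fixes the definitions. Section 3 characterizes the stable methods and their tight coefficients. Section 4 treats the test by complex numbers, and Section 5 treats additional memory.

### 1.1. Contribution and prior work

The main contributions are Theorem 1, Corollary 1, and Theorem 2.

Ryu [5] characterized the convergent methods for $n=2$ and $m=0$, using planar rotations. The bound $n-1$ on the memory and the form of the methods attaining it come from [5, 6, 9]. Åkerman, Chenchene, Giselsson, and Naldi [10] characterized those that are *averaged*. The matrix condition in Theorem 1 and its sufficiency are essentially theirs. What is new is that boundedness of the iterates already forces this condition, for all $n$ and $m$. Our results concern monotone operators. For subdifferentials, further convergent methods exist [11].

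Lee, Yi, and Ryu [4] extended the reduction to complex numbers in [1] to contraction factors of Davis–Yin splitting. In robust control, the analogous scalar test is exact for real matrices with at most five blocks [13], and has an unbounded gap for general complex matrices [12]. Theorem 2 gives the exact gap for splittings with minimal lifting.

Several ideas come from elsewhere. Adding a large stationary component to a test vector goes back to the stability theory of Runge–Kutta methods [14]. Theorem 3 adapts Butcher's equivalence theorem for general linear methods [15], with an extension argument of the kind used in [16]. The use of factored Rayleigh differences in Section 4 follows [18]. The constant $1/e$ in the upper bound of Corollary 1 is known for coefficients at least $1/2$ [20, 21].

## 2. Preliminaries

We use the terminology of [22]. Real matrices act on tuples of vectors in the usual way, $\mathbf 1$ is an all-ones vector, and $\mathrm i$ is the imaginary unit. We view $\mathbb C^k$ as a real Hilbert space with $\langle a,b\rangle=\operatorname{Re}a^*b$.

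A *problem* is a choice of $\mathcal H$ and of the operators in (1), with $n,m,\beta_j$ fixed. It is *linear* if $\mathcal H=\mathbb C^k$ and all operators are complex matrices, and *planar* if also $k=1$.

### 2.1. Scaled relative graph

The SRG $\mathcal G(T)$ of a map $T$ consists of the numbers
$$\frac{\|Tz-Tz'\|}{\|z-z'\|}\,e^{\pm\mathrm i\angle(Tz-Tz',\,z-z')},\qquad z\ne z'.$$
Let $\mathrm{Disk}(\theta)$ be the closed disk with center $1-\theta$ and radius $\theta$. We let "$1$-averaged" mean nonexpansive.

**Fact 1** ([2, 22]). For $0<\theta\le1$, the inclusion $\mathcal G(T)\subseteq\mathrm{Disk}(\theta)$ holds if and only if $T$ is $\theta$-averaged, that is,
$$\|Tz-Tz'\|^2\le\|z-z'\|^2-\tfrac{1-\theta}{\theta}\|(I-T)z-(I-T)z'\|^2\quad\text{for all }z,z'.\tag{2}$$
If also $\theta<1$ and $T$ has a fixed point, every orbit converges weakly to a fixed point.

### 2.2. Frugal splittings

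A *frugal splitting with lifting $p$* assigns to each problem a map $T:\mathcal H^p\to\mathcal H^p$. Given the state $z$, it evaluates each resolvent $J_{\gamma_iA_i}$ and each $C_j$ once, in a fixed order and with fixed $\gamma_i>0$. Each argument, and finally $z^+=Tz$, is a fixed real linear combination of the components of $z$ and the earlier outputs. We number the resolvents in order of evaluation.

Write $x_i$ for the output of the $i$th resolvent and $x_i+\gamma_iu_i$ for its argument. Write $c_j$ for the output of $C_j$ and $w_j$ for its argument. Then $u,w,z^+$ are fixed linear functions of $(z,x,c)$.

A *configuration* is an arbitrary triple $\xi=(z,x,c)$, with $u,w,z^+$ given by these functions. It is a *run* of a problem if $u_i\in A_ix_i$ and $c_j=C_jw_j$ for all $i,j$. By induction on the order of evaluation, each state has exactly one run, and this run has $z^+=Tz$.

The splitting is *consistent* if, over $\mathcal H=\mathbb R$, the tuples $(x,w,u,c)$ arising from configurations with $z^+=z$ are exactly those satisfying
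$$x=t\mathbf 1,\qquad w=t\mathbf 1,\qquad \mathbf 1^Tu+\mathbf 1^Tc=0\qquad\text{for some }t.\tag{3}$$
By linearity, the same then holds over every $\mathcal H$. Thus fixed points encode exactly the solutions of (1), together with the operator values that certify them. From now on, *splitting* means consistent frugal splitting.

**Lemma 1** (cf. [6, 9, 10]). *Every splitting has $p\ge n-1$. If $p=n-1$, which is called minimal lifting, an invertible linear change of state $z\mapsto v\in\mathbf 1^\perp$ gives*
$$u=v-Kx-Hc,\qquad w=Fx,\qquad v^+=v-Lx.\tag{4}$$
*Here $K$ is lower triangular with diagonal entries $1/\gamma_i$, and*
$$L\mathbf 1=L^T\mathbf 1=0,\quad \operatorname{rank}L=n-1,\quad \mathbf 1^TK\mathbf 1=0,\quad H^T\mathbf 1=F\mathbf 1=\mathbf 1.\tag{5}$$
*Conversely, (4) and (5) imply consistency.*

*Proof.* Write $u=Bz-Kx-Hc$. By (3), $B$ maps the subspace of states $z$ for which $(z,0,0)$ has $z^+=z$ onto $\mathbf 1^\perp$. Hence $p\ge n-1$.

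If $p=n-1$, this subspace is all of $\mathbb R^p$, and $B$ is a bijection onto $\mathbf 1^\perp$. By (3), neither $z^+-z$ nor $w$ then depends on $z$. Applying (3) with $t=0$ and arbitrary $c$ shows that they do not depend on $c$ either, and that $H^T\mathbf 1=\mathbf 1$.

Put $v=Bz$ to get (4). By (3), $\ker L=\mathbb R\mathbf 1$, and taking $t=1$, $c=0$ gives the rest of (5). The converse follows by substitution. ∎

### 2.3. Slacks and modes

The *slack vector* $\pi(\xi)\in\mathbb R^{n+m}$ has entries
$$\pi_i=\langle u_i,x_i\rangle,\qquad \pi_{n+j}=\langle c_j,w_j\rangle-\beta_j\|c_j\|^2,$$
and $\Pi(\xi)$ denotes their sum. The difference of two runs of one problem has nonnegative slacks. Configurations over $\mathcal H$ and $\mathcal H'$ combine into a configuration $\xi\oplus\xi'$ over $\mathcal H\oplus\mathcal H'$, and their slacks add. A *$\zeta$-mode* is a configuration over $\mathbb C^k$ with $z^+=\zeta z$.

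**Lemma 2.** *A configuration over $\mathbb C^k$ whose slacks are all positive is a run of a linear problem, and its state is nonzero. If it is a $\zeta$-mode, then $\zeta$ is an eigenvalue of the resulting $T$.*

*Proof.* Each $x_i$ is nonzero. The matrix
$$A_i=\frac{u_ix_i^*-x_iu_i^*}{\|x_i\|^2}+\frac{(u_i^*x_i)\,x_ix_i^*}{\|x_i\|^4}$$
maps $x_i$ to $u_i$ and has positive semidefinite Hermitian part. Since $\|2\beta_jc_j-w_j\|\le\|w_j\|$, some linear contraction $N_j$ maps $w_j$ to $2\beta_jc_j-w_j$. Take $C_j=(I+N_j)/(2\beta_j)$. The state is nonzero because a linear problem has the zero run at the zero state. ∎

A splitting is *reachable* if the linear system $z\mapsto z^+$ with input $(x,c)$ is controllable. By the Hautus test, this means that $\xi\mapsto z^+-\zeta z$ maps onto $\mathbb C^p$ for every $\zeta\in\mathbb C$. Splittings with minimal lifting are reachable, because $L$ has range $\mathbf 1^\perp$.

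**Lemma 3.** *Consider a reachable splitting.*

1. *Every $\zeta_0$-mode over $\mathbb C$ is a limit of $\zeta$-modes as $\zeta\to\zeta_0$. These can be taken real if $\zeta$ and the given mode are real.*
2. *Let $\pi^0\in\mathbb R^{n+m}$ have positive sum. There is $\varepsilon>0$ such that, whenever $|\zeta-1|<\varepsilon$, some $\zeta$-mode $\eta$ over $\mathbb C$ makes every entry of $\pi^0+\pi(\eta)$ exceed $\varepsilon$. It can be taken real if $\zeta$ is real.*

*Proof.* The $\zeta$-modes form the kernel of a surjective matrix that depends continuously on $\zeta$. The orthogonal projection onto this kernel is therefore continuous in $\zeta$, and it is real for real $\zeta$. This proves (1).

For (2), let $\bar\pi>0$ be the mean of the entries of $\pi^0$, and put $b=\bar\pi\mathbf 1-\pi^0$. Since $b$ has sum zero, consistency gives a real $1$-mode with $x=t\mathbf 1$, $w=t\mathbf 1$, and $(u,c)=b/t$. Its slack vector is $b+O(t^{-2})$. Fix a large $t$ and apply (1). ∎

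So, near $\zeta=1$, one extra coordinate can redistribute a positive total slack among all the operators.

## 3. Tight characterization of splittings with minimal lifting

Consider a splitting of the form (4). Let $r_j$ be the $j$th column of $H-F^T$, and define
$$R=\sum_{j=1}^m\frac{r_jr_j^T}{2\beta_j},\qquad \Omega=K+K^T-R.$$
A *fixed norm* on states is a norm $\langle v,Pv\rangle^{1/2}$, where the real matrix $P$ is positive definite on the state space and independent of the problem.

**Theorem 1.** *For a splitting with minimal lifting, the following are equivalent.*

- *(a) For every solvable problem, every orbit of $T$ is bounded.*
- *(b) No linear problem on $\mathbb C^2$ gives $T$ an eigenvalue of modulus greater than $1$.*
- *(c) $L=L^T$ and $0\preceq L\preceq\Omega$.*
- *(d) In some fixed norm, $T$ is nonexpansive for every problem.*

We call such a splitting *stable*. In particular, every splitting with minimal lifting that converges on all solvable problems is stable.

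**Corollary 1.** *For a stable splitting with minimal lifting, let $\theta\in(0,1]$ be the least number with $L\preceq\theta\Omega$. Use the fixed norm given by the pseudoinverse $P=L^\dagger$.*

1. *For every problem, $\mathcal G(T)\subseteq\mathrm{Disk}(\theta)$. The coefficient $\theta$ cannot be lowered, even if the inner product may depend on the problem.*
2. *For $0<\lambda<1/\theta$, the iteration of $(1-\lambda)I+\lambda T$ converges weakly on every solvable problem. For $\lambda>1/\theta$, it diverges exponentially on some linear problem on $\mathbb C^2$.*
3. *If $\theta<1$, then*
$$\lim_{N\to\infty}N\sup\frac{\|T^{N+1}v-T^Nv\|^2}{\|v-v^\star\|^2}=\frac{\theta}{e(1-\theta)},$$
*where the supremum is over solvable problems, fixed points $v^\star$, and states $v\ne v^\star$.*

At $\lambda=1/\theta$ the orbits are bounded. We do not decide when they converge.

**Two resolvents.** Let $n=2$. By (5), each $C_j$ is evaluated at $x_1$ and enters only the second resolvent. Condition (c) and $\mathbf 1^T\Omega\mathbf 1=0$ force $\Omega\mathbf 1=0$, which gives $\gamma_1=\gamma_2=\gamma$. So the only stable methods are relaxations of Davis–Yin splitting. For the unrelaxed method with $m=1$,
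$$L=\frac1\gamma\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \Omega=\Big(2-\frac{\gamma}{2\beta}\Big)L.$$
For $\gamma<2\beta$, we recover the tight coefficient $2\beta/(4\beta-\gamma)$ of [1].

**The ring method.** The method of [7], with $n\ge3$, $\beta_j=\beta$, stepsize $\gamma$, and relaxation $\lambda>0$, has
$$\gamma L=\lambda\Delta_{\rm path},\qquad \gamma\Omega=\Delta_{\rm cycle}-\frac\gamma{2\beta}\Delta_{\rm path},$$
where $\Delta$ denotes the graph Laplacian on $n$ vertices. The two Laplacian forms agree when $x_1=x_n$. So the method is stable exactly when $\lambda\le1-\gamma/(2\beta)$, and it can diverge for all larger $\lambda$.

### 3.1. Proof of Theorem 1

A solvable problem has a fixed point, so (d) implies (a). Linear problems are solvable, so (a) implies (b). Step 1 proves that (c) implies (d). Steps 2 and 3 prove that (b) implies (c).

**Step 1.** By (4), every configuration satisfies
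$$2\langle v,x\rangle=2\Pi+\langle x,\Omega x\rangle+2\sum_j\beta_j\Big\|c_j+\frac{r_j^Tx}{2\beta_j}\Big\|^2.\tag{6}$$
Suppose $L=L^T$ and $0\preceq L\preceq\theta\Omega$. Apply (6) to the difference of two runs, for which $\Pi\ge0$. Since $v\in\mathbf 1^\perp$, in the norm given by $L^\dagger$ we obtain
$$\|v^+\|^2=\|v\|^2-2\langle v,x\rangle+\langle x,Lx\rangle\le\|v\|^2-\tfrac{1-\theta}\theta\langle x,Lx\rangle.$$
Also $\langle x,Lx\rangle=\|v-v^+\|^2$, so this is (2). Taking $\theta=1$ gives (d).

**Step 2.** For $\tau\in\mathbb C\setminus\{0\}$ and any $x,c$, the state $v=\tau Lx$ defines a $\zeta$-mode $\xi(\tau,x,c)$ with
$$\zeta=1-\frac1\tau,\qquad |\zeta|^2=1-\frac{2\operatorname{Re}\tau-1}{|\tau|^2},\qquad u=(\tau L-K)x-Hc.\tag{7}$$
Thus $|\zeta|>1$ exactly when $\operatorname{Re}\tau<1/2$, and $\zeta\to1$ as $|\tau|\to\infty$. We claim the following.

> $(*)$ Let $\rho\in\mathbb R$, and suppose $x^T(2\rho L-\Omega)x>0$ for some real $x$. Then, for all large $\sigma$, the number $1-1/(\rho+\mathrm i\sigma)$ is an eigenvalue of $T$ for some linear problem on $\mathbb C^2$.

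Take $c_j=-r_j^Tx/(2\beta_j)$. Because $x$ and $c$ are real, the slack vector $\pi^0$ of $\xi=\xi(\rho+\mathrm i\sigma,x,c)$ does not depend on $\sigma$. By (6), its sum is $\frac12x^T(2\rho L-\Omega)x>0$. For large $\sigma$, Lemma 3 gives a mode $\eta$ with the same $\zeta$ such that $\xi\oplus\eta$ has positive slacks. Lemma 2 now proves $(*)$.

Under (b), it follows that $x^T\Omega x\ge2\rho\,x^TLx$ for all real $x$ and all $\rho<1/2$. Letting $\rho\to-\infty$ gives $x^TLx\ge0$. Letting $\rho\to1/2$ gives $x^TLx\le x^T\Omega x$.

**Step 3.** Suppose $L\ne L^T$. Then $\operatorname{Re}(\mathrm i\,x^*Lx)>0$ for some $x\in\mathbb C^n$. The modes $\xi(\mathrm i\sigma,x/\sqrt\sigma,0)$ have slacks
$$\pi_i=\operatorname{Re}\big[\bar x_i\,((\mathrm iL-K/\sigma)x)_i\big],\qquad \pi_{n+j}=0.$$
As $\sigma\to\infty$, these converge to a vector with positive sum. Lemmas 3 and 2 then give a linear problem on $\mathbb C^2$ with eigenvalue $1+\mathrm i/\sigma$, contradicting (b). ∎

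### 3.2. Proof of Corollary 1

The inclusion in (1) is Step 1 above. If $\rho>1/(2\theta)$, then $(*)$ applies by the minimality of $\theta$. Given $0<\theta'<\theta$, choose $1/(2\theta)<\rho<1/(2\theta')$. We have $1-1/\tau\in\mathrm{Disk}(\theta')$ exactly when $\operatorname{Re}\tau\ge1/(2\theta')$. So $(*)$ gives an eigenvalue outside $\mathrm{Disk}(\theta')$, which rules out $\theta'$-averagedness in every norm.

Relaxation replaces $L$ by $\lambda L$, so (2) follows from Fact 1 and Theorem 1.

For the lower bound in (3), fix $\rho>1/(2\theta)$. For large $N$, apply $(*)$ with $|\rho+\mathrm i\sigma|^2=(2\rho-1)N$. By (7), the eigenvector satisfies
$$N\|T^{N+1}v-T^Nv\|^2=\frac{(1-1/N)^N}{2\rho-1}\,\|v\|^2,$$
and $v^\star=0$ is a fixed point. Let $N\to\infty$ and then $\rho\downarrow1/(2\theta)$.

For the upper bound, put $\kappa=(1-\theta)/\theta$ and $y_k=T^kv-v^\star$, normalized so that $\|y_0\|=1$. Set
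$$a_k=\|y_k\|^2,\qquad b_k=\kappa N\|y_{k+1}-y_k\|^2,\qquad s_k=y_{k+2}-2y_{k+1}+y_k.$$
By (2), $a_{k+1}-a_k\le-b_k/N$ and $b_{k+1}\le b_k$. In particular, $a_k\le1$ and $\sum_k b_k\le N$. Inequality (2) also gives
$$\begin{aligned}b_{k+1}-b_k&\le-\kappa^2N\|s_k\|^2\le2\kappa\langle s_k,y_{k+1}\rangle+\frac{a_{k+1}}N\\&=\kappa(a_{k+2}-2a_{k+1}+a_k)+\frac{a_{k+1}-b_k-b_{k+1}}N.\end{aligned}$$

Let $f(t)=te^t$ and $g(t)=(1-t)e^t$, so that $f'=2f+g$ and $g'=-f$. For $V_k=f(k/N)b_k+g(k/N)a_k$ and $0\le k<N$, the preceding inequalities yield
$$V_{k+1}-V_k\le\kappa f(k/N)(a_{k+2}-2a_{k+1}+a_k)+O\big((1+b_{k+1})/N^2\big).$$
Since $a_k$ decreases within $[0,1]$ and $f(0)=0$, summation by parts bounds the sum of the first terms above by $O(1/N)$. Hence $e\,b_N=V_N\le1+O(1/N)$, with a constant depending only on $\theta$. ∎

## 4. Tight characterization of the planar test

A splitting *passes the planar test* if no planar problem gives $T$ an eigenvalue of modulus greater than $1$. This is condition (b) of Theorem 1 with $\mathbb C$ in place of $\mathbb C^2$.

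**Theorem 2.**

1. *Suppose a splitting with minimal lifting passes the planar test. If $n=2$ or $m\le1$, it is stable. In general, it is stable on the class of problems in which each $C_j$ is $m\beta_j$-cocoercive.*
2. *Let $n=3$, $m\ge2$, and $1\le\nu<m$. There are constants $\beta_j$ and a splitting with minimal lifting that converges on every planar problem, but diverges exponentially on a linear problem on $\mathbb C^2$ in which each $C_j$ is $\nu\beta_j$-cocoercive.*

### 4.1. Proof of part 1

There is no longer a spare coordinate for redistributing slack. Steps 1 and 2 prove that $L$ is symmetric by an algebraic argument. Step 3 uses this symmetry to redistribute slack inside $\mathbb C$.

**Step 1.** We show that $q(a)=\det(L+\operatorname{diag}a)$ is nonzero whenever all $\operatorname{Im}a_i>0$.

Suppose $q(a)=0$ for such an $a$, and let $\tau=\mathrm i\sigma$ with $\sigma\to+\infty$. The matrix $L+\operatorname{diag}a-K/\tau$ has an eigenvalue $\delta\to0$, with eigenvector $x\ne0$. The mode $\xi(\tau,x,0)$ satisfies $u_i=\tau(\delta-a_i)x_i$, and for large $\sigma$,
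$$\operatorname{Re}[\tau(\delta-a_i)]=\sigma(\operatorname{Im}a_i-\operatorname{Im}\delta)>0.$$
It is therefore a nonzero run of a planar problem with all $C_j=0$. Its eigenvalue $1+\mathrm i/\sigma$ violates the planar test.

**Step 2.** The polynomial $q$ is real and affine in each variable. By Step 1 and [17, Theorem 5.6],
$$\partial_iq\,\partial_kq-q\,\partial_i\partial_kq\ge0\quad\text{on }\mathbb R^n,\qquad i\ne k.$$
By Jacobi's determinant identity, the left side equals $\phi\psi$, where $\phi$ and $\psi$ are the $(i,k)$ and $(k,i)$ entries of the adjugate of $L+\operatorname{diag}a$.

Both $\phi$ and $\psi$ are affine in each $a_l$. A nonnegative polynomial of degree at most two has nonpositive discriminant, so
$$(\psi\,\partial_l\phi-\phi\,\partial_l\psi)^2\le0\qquad\text{for every }l.$$
By (5), the adjugate of $L$ is a nonzero multiple of $\mathbf 1\mathbf 1^T$, so $\phi(0)=\psi(0)\ne0$. Thus $\phi/\psi=1$ near $0$, and $\phi=\psi$ identically. The adjugate of $L+\operatorname{diag}a$ is therefore always symmetric. Choosing $a$ so that this matrix is invertible gives $L=L^T$.

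**Step 3.** Fix $\rho<1/2$ and $\alpha_j\in\{0,1/\beta_j\}$, and put
$$E=\rho L-K-H\operatorname{diag}(\alpha)F.$$
We claim that $x^TEx\le0$ for all real $x$.

Since $L$ is symmetric, the linear map
$$D_x:\ y\mapsto\big(y_i(Lx)_i-x_i(Ly)_i\big)_{i=1}^n$$
takes values in $\mathbf 1^\perp$. We have $D_{\mathbf 1}=-L$, so some minor of $D_x$ of order $n-1$ is a nonzero polynomial in $x$. Hence $D_x$ maps onto $\mathbf 1^\perp$ for a dense set of $x$.

If the claim fails, choose such an $x$ with $x^TEx>0$. Then choose a real $y$ with $x_i(Ex)_i+(D_xy)_i=x^TEx/n$ for every $i$. Put $\tilde x=x+\mathrm iy/\sigma$ and $c=\operatorname{diag}(\alpha)F\tilde x$. The mode $\xi(\rho+\mathrm i\sigma,\tilde x,c)$ has
$$u=Ex-Ly+\mathrm i(\sigma Lx+Ey/\sigma),\qquad \pi_i=x^TEx/n+O(\sigma^{-2}).$$
For large $\sigma$, it is a run of the planar problem $A_i=u_i/\tilde x_i$, $C_j=\alpha_j$. Its eigenvalue has modulus greater than $1$, a contradiction. This proves the claim.

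**Step 4.** Taking $\alpha=0$ and varying $\rho$ gives $L\succeq0$ and $Q:=K+K^T-L\succeq0$. By (5), $\mathbf 1^TQ\mathbf 1=0$, so $Q\mathbf 1=0$.

Now let only $\alpha_j$ be nonzero, and let $\rho\to1/2$. Applying the claim to $x+t\mathbf 1$ gives
$$x^TQx\ge-\frac2{\beta_j}\big((H^Tx)_j+t\big)\big((Fx)_j+t\big)\qquad\text{for all real }t.$$
Maximizing over $t$ yields $Q\succeq r_jr_j^T/(2\beta_j)$. For $m\ge1$, averaging over $j$ gives $Q\succeq R/m$. This is condition (c) of Theorem 1 for the constants $m\beta_j$. For $m=0$, condition (c) is just $L\succeq0$ and $Q\succeq0$.

If $n=2$, then $(Fx)_j=x_1$ and $(H^Tx)_j=x_2$ for all $j$. We can then take every $\alpha_j=1/\beta_j$ and use a single $t$, which gives $Q\succeq R$. ∎

### 4.2. Proof of part 2

We construct a method in which a planar problem can use the full strength of only one cocoercive operator at a time.

**Step 1.** Choose $\mu$ with $1<\mu<m/\nu$, and then $M>1$ with $1+4/(M-1)<\mu$. Let $\ell_j=M^{-j}$ and
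$$g=(2,-1,-1)^T,\qquad h=\tfrac13(-1,2,-1)^T,\qquad y=(0,1,-1)^T.$$
Note that $g^Ty=0$ and $h^Ty=1$. For small $\varepsilon>0$, put $\beta_j=\ell_j^2/(2\varepsilon)$ and define
$$L=\varepsilon(gg^T+hh^T),\qquad K+K^T=gg^T+\varepsilon\mu\,hh^T+L,$$
$$(Fx)_j=x_1,\qquad (H^Tx)_j=\tfrac{1+\ell_j}2x_2+\tfrac{1-\ell_j}2x_3,$$
with $K$ lower triangular. All $C_j$ are evaluated directly after the first resolvent. Since (5) holds, this is a splitting with minimal lifting.

We have $r_j^Ty=\ell_j$, and hence
$$y^T(K+K^T-R/\nu-L)y=\varepsilon(\mu-m/\nu)<0.$$
Theorem 1, applied with the constants $\nu\beta_j$, gives the divergent problem on $\mathbb C^2$.

**Step 2.** Suppose that, along a sequence $\varepsilon\to0$, some planar problem has an eigenvalue $\zeta\ne1$ with $|\zeta|\ge1$. Its run is a mode (7) with $\tau=\frac12-\delta+\mathrm i\sigma$, $\delta\ge0$, $x\notin\mathbb C\mathbf 1$, and nonnegative slacks.

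Write $s_j=(H^Tx)_j$. Cocoercivity means $|2\beta_jc_j-x_1|\le|x_1|$, so
$$-2\operatorname{Re}(\bar s_jc_j)\le\frac{|s_j||x_1|-\operatorname{Re}(\bar s_jx_1)}{\beta_j}=\varepsilon\,\frac{|s_j-x_1|^2-(|s_j|-|x_1|)^2}{\ell_j^2}.$$
Let $\varepsilon\Psi$ be the sum of the right sides over $j$. Taking the inner product of the formula for $u$ in (7) with $x$ gives
$$2(\pi_1+\pi_2+\pi_3)+|g^Tx|^2+\varepsilon\mu|h^Tx|^2+2\delta\,x^*Lx\le\varepsilon\Psi.\tag{8}$$

Since $g$ and $h$ span $\mathbf 1^\perp$, we have $\Psi=O(|g^Tx|^2+|h^Tx|^2)$. For small $\varepsilon$, (8) therefore forces $h^Tx\ne0$, and we normalize to $h^Tx=1$. Then (8) gives
$$g^Tx=O(\sqrt\varepsilon),\qquad \pi_1,\pi_2,\pi_3=O(\varepsilon),\qquad \delta=O(1),\qquad \Psi\ge\mu.$$
With $t=x_1$, it follows that $x=t\mathbf 1+y+o(1)$. Uniformly in $t$, we have $\Psi=\psi(t)+o(1)$, where
$$\psi(t)=\sum_j\Big(1-\frac{(|t+\ell_j|-|t|)^2}{\ell_j^2}\Big).$$

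**Step 3.** For real $t$, put $\rho_j=-t/\ell_j$. The $j$th term of $\psi(t)$ is $4\rho_j(1-\rho_j)$ if $0\le\rho_j\le1$, and zero otherwise. The largest $\rho_j$ in $[0,1]$ contributes at most $1$, and the following ones contribute at most $4/M$, $4/M^2$, and so on. Hence $\psi<\mu$ on the real axis. Moreover, $\psi(t)\to0$ if $|t|\to\infty$ and $t/|t|\to\pm1$.

Because $\psi(t)\ge\mu-o(1)$ along our sequence, there is $\kappa>0$ such that eventually
$$|\operatorname{Im}t|\ge\kappa(1+|t|).\tag{9}$$

**Step 4.** As $\varepsilon\to0$, the matrix $K-L/2+\delta L$ tends to
$$K^0=\begin{pmatrix}2&0&0\\-2&1/2&0\\-2&1&1/2\end{pmatrix}.$$
The first and third entries of $K^0(t\mathbf 1+y)$ are $2t$ and $-(t-1)/2$. We also have $Hc=O(\varepsilon|t|)$ and $Lx=\varepsilon(h+o(1))$, with $h_1=h_3=-1/3$.

Put $X=-\sigma\varepsilon\operatorname{Im}t/3$ and $Y=1+|t|^2$. Using (7) and (9), we obtain
$$\pi_1=-2|t|^2+X(1+o(1))+o(Y),\qquad \pi_3=\tfrac12|t-1|^2+X(1+o(1))+o(Y).$$
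Both slacks tend to zero. The first equation gives $X=O(Y)$, and subtracting it from the second gives
$$2|t|^2+\tfrac12|t-1|^2=o(1+|t|^2).$$
This is impossible. So, for small $\varepsilon$, every eigenvalue $\zeta\ne1$ of every planar problem satisfies $|\zeta|<1$.

**Step 5.** It remains to exclude a Jordan block at $1$. If $1$ is an eigenvalue, the run of its eigenvector satisfies (3) with $t\ne0$. Then $\sum_iA_i+\sum_jC_j=0$. All these numbers have nonnegative real part, so $\operatorname{Re}C_j=0$, and cocoercivity gives $C_j=0$.

Thus $T$ coincides with the operator of the splitting that has the same $K,L$ and $m=0$. That splitting is stable because $K+K^T\succeq L$, so the powers of $T$ are bounded. Hence the eigenvalue $1$ is semisimple, and the iteration converges on every planar problem. ∎

## 5. Splittings with additional memory

Condition (b) of Theorem 1 no longer implies (d) when extra memory is allowed, as the example below shows. A weaker converse does hold for every lifting.

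Call configurations *consecutive* if the state of each is the $z^+$ of its predecessor. A splitting is *observable* if every infinite consecutive sequence with $x,w,u,c$ identically zero starts at $z=0$. Let $\Lambda_k$ be the supremum of the Euclidean Lipschitz constants of $T^k$ over solvable problems on $\mathbb R^5$.

**Theorem 3.** *For a reachable and observable splitting with any lifting, exactly one of the following holds.*

- *In some fixed norm, $T$ is nonexpansive for every problem.*
- *There is $\varrho>1$ with $\Lambda_k\ge\varrho^k$ for all $k$.*

The problem witnessing the second alternative may depend on $k$, so this alternative does not assert divergence.

### 5.1. Proof of Theorem 3

The alternatives clearly exclude each other. Steps 1 and 2 treat the case in which some $\zeta$-mode over $\mathbb C$ with $|\zeta|=1$ has $\Pi>0$. Step 3 treats the remaining case.

**Step 1.** By Lemma 3, for some $\varrho>1$ there are a $\varrho\zeta$-mode $\xi$ over $\mathbb C$ and a real $\varrho$-mode $\eta$ such that $\xi\oplus\eta$ has positive slacks. The configurations
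$$\xi_l=(\varrho\zeta)^l\xi\oplus\varrho^l\eta$$
over $\mathbb R^3$ are consecutive and have positive slacks. Their states are nonzero by Lemma 2, and their norms grow by the factor $\varrho$ at each step.

**Step 2.** We realize $\xi_0,\dots,\xi_{k-1}$ as differences between two orbits of a single problem.

Consider the planar problem $A_i=C_j=\varepsilon$. At $\varepsilon=0$, consistency shows that $T$ has eigenvalue $1$. So, as $\varepsilon\downarrow0$, there are eigenvalues $\omega\to1$ whose unit eigenvectors accumulate at a fixed vector of the zero problem. The run of that vector has $x=t\mathbf 1$, $w=t\mathbf 1$, $u=0$, and $c=0$. Observability gives $t\ne0$.

Hence there are $\omega$-modes $\chi$ with positive slacks and $\omega$ arbitrarily close to $1$. Here $\omega\ne1$, since (3) implies $\Pi\le0$. We may therefore assume that $1,\omega,\dots,\omega^{k-1}$ are distinct and nonzero.

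Consider the following configurations over $\mathbb R^5$:
$$0,\qquad \omega^l\chi\oplus0,\qquad \omega^l\chi\oplus\delta\xi_l\qquad(0\le l<k).$$
For small $\delta>0$, all their pairwise differences have positive slacks. By maximal monotone extension, and by Kirszbraun's theorem applied to $2\beta_jC_j-I$, they are runs of one problem [22]. This problem is solvable because $0$ is a run. The two orbits give $\Lambda_k\ge\varrho^k$.

**Step 3.** Suppose $\Pi\le0$ on all $\zeta$-modes over $\mathbb C$ with $|\zeta|=1$. For a controllable system, the discrete Kalman–Yakubovich–Popov lemma [19] then gives a real symmetric $P$ such that
$$\langle z^+,Pz^+\rangle-\langle z,Pz\rangle\le-\Pi(\xi)\qquad\text{for all configurations}.\tag{10}$$
The usual exclusion of poles on the unit circle is met after a state feedback. Inequality (10) passes from $\mathbb R$ to any $\mathcal H$ coordinatewise.

Let $S$ be the matrix of $T$ for the problem $A_i=1$, $C_j=1/(2\beta_j)$. If $S$ has an eigenvalue of modulus greater than $1$, the second alternative holds.

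Otherwise, note that every run of this problem has $\Pi\ge0$, with equality only if $x,w,u,c$ vanish. By observability, every nonzero orbit contains a run with $\Pi>0$. So (10) excludes eigenvalues on the unit circle, and $S^k\to0$. Summing (10) along orbits gives $P\succ0$. Applying (10) to differences of runs gives the first alternative. ∎

### 5.2. An example

Take $n=p=2$, $m=0$, and
$$x_1=J_{A_1}(z_1-z_2),\qquad x_2=J_{A_2}(3x_1-z_1),$$
$$z_1^+=z_1+x_2-x_1,\qquad z_2^+=\tfrac13(2z_2+x_2).$$
This splitting is consistent, reachable, and observable. For $|\zeta|>1$, put $\kappa=(2\zeta-1)/(3\zeta-2)\ne0$. Every $\zeta$-mode satisfies
$$(\zeta-1)u_1=\kappa x_2-\zeta x_1,\qquad (\zeta-1)\kappa u_2=(2\zeta-1)x_1-\zeta\kappa x_2.$$
These are the equations of a $\zeta$-mode of Douglas–Rachford splitting in the variables $(x_1,u_1,\kappa x_2,\kappa u_2)$. Since Douglas–Rachford splitting is nonexpansive, no linear problem in any dimension gives our method an eigenvalue outside the closed unit disk.

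On the other hand, $z=(0,-1/5)$ and $x=(1,1)$ define a $(-1)$-mode with $u=(-4/5,2)$ and $\Pi=6/5$. By Steps 1 and 2 above, $\Lambda_k$ grows exponentially. Thus one extra stored vector already breaks the equivalence of (b) and (d) in Theorem 1.
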